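\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\MI}{\mathbb{I}}
\newcommand{\KL}{\mathbb{D}}
\newcommand{\Ent}{\mathbb{H}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\calU}{\mathcal{U}}
\newcommand{\calY}{\mathcal{Y}}
\newcommand{\Sh}{\hat{S}}
\newcommand{\Acl}{A_{\mathrm{lq}}}

\title{Samples as Bandwidth in Linear Quadratic\\ Model Predictive Path Integral Control}
\author{Claude}
\date{Autonomous unpublished manuscript}

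\begin{document}
\maketitle

\begin{abstract}
This paper determines how many samples model predictive path integral (MPPI) control needs to stabilize a linear plant with many unstable poles.
We consider well-conditioned, uniformly controllable linear quadratic problems with $n$ states, in which a fixed fraction of the poles is unstable and separated from the rest by a gap.
The controller makes one update per time step from a zero-padded warm start.
Its covariance may follow any preassigned schedule with a state-dependent scale, and it reads each cost with a precision of a small multiple of $n$ bits.
If the expected cost of the plan may exceed its initial value by a factor $c$, the least number of samples is
\[
\exp\Theta\big(\sqrt n+n/\log c\big).
\]
This holds when $n$, $c$, and the horizon exceed a constant, and the plan dimension times $\log c$ is at most $e^{\epsilon\sqrt n}$ for a small constant $\epsilon$.
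The lower bound covers every rule that averages independent Gaussian samples with nonnegative cost-dependent weights.
It rests on a data-rate theorem: apart from a feedback too weak to stabilize, an update with $K$ samples carries at most about $\log^2K$ nats of information on the state.
The upper bound is attained by MPPI with a periodic low-rank covariance, which is mean-square exponentially stable.
Keeping only the best sample, in contrast, requires $e^{\Omega(n)}$ samples throughout this range.
\end{abstract}

\section{Introduction}
\label{sec:intro}

How many rollouts does it take to keep an unstable plant from diverging?
Model predictive path integral (MPPI) control \citep{WDG18} perturbs its current plan $K$ times, evaluates the costs, and moves to a weighted average of the samples.
It then applies the first input and shifts the plan to warm-start the next step.
The number $K$ is the main computational expense of the method.

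\citet{IHW26} showed that, for linear quadratic (LQ) problems and $K=\infty$, the sampling covariance sets the feedback gain of this loop.
An unstable plant needs a large gain, and a large gain lowers the effective sample size (ESS).
They concluded that stability and sample efficiency are in structural conflict, and proposed Stabilizing Subspace MPPI (SS-MPPI), which computes some coordinates of the plan instead of sampling them.
Their analysis does not say what the conflict costs.
A low ESS need not cause instability, and a better covariance or weighting rule might avoid the problem altogether.
\emph{What is the least $K$ with which some tuning stabilizes the plant?}

We answer this question up to constant factors in the exponent, for well-conditioned LQ problems with one update per step and a zero-padded warm start.
The answer comes from viewing a batch of samples as a communication channel.
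A batch can exert a substantial gain in only $O(\log K)$ directions.
In each of them, averaging reduces the noise by at most $\sqrt K$, so the direction carries $O(\log K)$ nats.
The capacity is therefore of order $\log^2K$, and it must cover the information that the unstable poles generate.

Our first result makes this argument rigorous (Theorem~\ref{thm:lower}).
Suppose that $n_u$ unstable poles are separated from the others by a gap, that costs are read with $b$ bits, and that the expected cost of the plan never exceeds $c$ times its initial value.
Then
\[
n_u\le C\big(L\min\{L,\log c\}+b\big),\qquad L:=\log(3Kd\log c),
\]
where $d$ is the dimension of the plan.
The bound holds for every horizon, every preassigned covariance schedule, and every nonnegative weighting of the costs.
The scale and the weights may even be chosen with full knowledge of the state.

Our second result shows that MPPI attains this capacity (Theorem~\ref{thm:upper}).
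For a uniformly controllable plant with $n$ states, a horizon above a constant, and any $r\le n$, we construct a periodic covariance of rank at most $r$.
With this covariance scaled by a nominal cost, $e^{O(r+n/r)}$ samples give mean-square exponential stability with $c=e^{O(n/r)}$.
One update writes a record of $r$ state coordinates into the plan, and the next uses the record to cancel them.
When $n_u$ is proportional to $n$, the two results match (Corollary~\ref{cor:law}): stability costs $e^{\Theta(\sqrt n)}$ samples, and stability with a bounded transient costs $e^{\Theta(n)}$.

Third, these results separate the available remedies.
Under the assumptions of the lower bound, selecting the best sample carries only $O(L+b)$ nats, so averaging is more powerful than selection.
SS-MPPI with polynomially many samples and a bounded transient must compute a number of coordinates proportional to $n_u$.
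A high ESS is no remedy, since our schedule with $r=1$ keeps the ESS above a constant for every $n$.

\paragraph{Notation.}
We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\|\cdot\|_1$ for the $\ell^1$, $L^1$, or total variation norm.
The symbols $\Ent$, $h$, $\MI$, and $\KL$ denote entropy, differential entropy, mutual information, and relative entropy, in nats.
The letter $C$ denotes a constant that depends only on the number $H$ of Section~\ref{sec:prelim} and may change from line to line.

\section{Related Work}
\label{sec:related}

Closed-loop analyses of MPPI have given sufficient sample sizes.
\citet{YK26} prove practical stability for linear plants over a finite operating time, and \citet{LNP26} prove semiglobal practical recurrence.
\citet{Yan26} designs the warm-start matrix, bounds a finite-time exit probability, and observes that a fixed covariance rules out mean-square exponential stability.
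\citet{FB26} give sufficient sample sizes for MPPI as an optimizer.
The necessary condition of \citet{IHW26} concerns the covariance at $K=\infty$.

Known necessary sample sizes concern other tasks.
\citet{APSS17} and \citet{CD18} quantify the cost of accurate importance sampling, but an inaccurate update may still stabilize.
\citet{PYZ26} show that isotropic sampling needs exponentially many samples in the horizon to produce one low-cost rollout, and that a shaped covariance removes this growth.
\citet{FT11} bound the progress of comparison-based optimizers by counting the possible outcomes of a batch.
Our bound concerns the closed loop and cannot be removed by shaping the covariance.

The classical data-rate theorem says that a stabilizing channel must carry the sum of the logarithms of the moduli of the unstable poles \citep{TM04,NE04}.
Our last step follows its logic.
The new part is to bound the information in a weighted average.
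For this we use a noncentral chi-square identity known from shrinkage estimation \citep{Bock75} and the entropy power inequality \citep{Lieb78,DCT91}.
The upper bound borrows three ideas: periodic gains can outperform constant ones \citep{KPT85}, the scale should follow the state as in zooming quantizers \citep{BL00}, and a symmetric low-rank correction can meet a secant equation as in quasi-Newton methods.

\section{Preliminary}
\label{sec:prelim}

The plant is $x_{t+1}=Ax_t+Bu_t$ with $x_t\in\R^n$ and $u_t\in\R^m$.
A plan $U=(u_0,\dots,u_{T-1})\in\R^d$, $d:=mT$, started at $x_0=x$ has the cost
\[
J(x,U)=\sum_{\tau=0}^{T-1}\big(x_\tau^\top Qx_\tau+u_\tau^\top Ru_\tau\big)+x_T^\top Px_T,
\]
where $P$ is the stabilizing solution of the discrete algebraic Riccati equation.
Let $\Acl$ be the closed-loop matrix of the LQ regulator.
The minimizer $U=-Fx$ generates the states $\Acl^\tau x$, and for a matrix $M\succ0$,
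\begin{equation}
J(x,U)=x^\top Px+\|g\|^2,\qquad g:=M^{1/2}(U+Fx).
\label{eq:gap}
\end{equation}
We call $g$ the \emph{gap} and represent $(x,U)$ by $\xi=(P^{1/2}x,g)$, so that $\|\xi\|^2=J(x,U)$.
The linear map $\calA$ advances $\xi$ without an update.
It sends $(x,U)$ to $(Ax+Bu_0,(u_1,\dots,u_{T-1},0))$.

To compare plants of different sizes, we fix an integer $H\ge2$ that measures conditioning.

\begin{assumption}[Bounded data]
\label{as:data}
$\|A\|,\|B\|\le H$ and $H^{-1}I\preceq Q,R,P\preceq HI$.
\end{assumption}

\begin{assumption}[Gap]
\label{as:gap}
There are $a\in[1+1/H,H]$ and a symmetric $Y$ with $\|Y\|\le H$ and $A^\top YA-aY\succeq I$.
We let $n_u$ be the number of poles of modulus greater than $\sqrt a$, with multiplicity.
\end{assumption}

\begin{assumption}[Controllability]
\label{as:ctrl}
$\sum_{j=0}^{H-1}A^jBB^\top(A^j)^\top\succeq H^{-1}I$.
\end{assumption}

Assumption~\ref{as:gap} is a quantitative way of saying that no pole has modulus $\sqrt a$.
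It allows stable and marginal poles.
Assumption~\ref{as:ctrl} allows underactuation.
For example, all three hold with $H=10$ in every dimension if $A$ is symmetric with eigenvalues in $[2,3]$ and $B=Q=R=I$.
The map $\calA$ drops the first stage cost and replaces $x_T^\top Px_T$ by $x_T^\top(Q+A^\top PA)x_T$.
Assumption~\ref{as:data} therefore gives $\|\calA\|\le\alpha:=2H^2$ for every horizon.

\paragraph{Cost-weighted samplers.}
Let $\mu_t$ be the plan before the update at time $t$ and $\hat\mu_t$ the plan after it.
Write $\xi_t$ and $\hat\xi_t$ for $(x_t,\mu_t)$ and $(x_t,\hat\mu_t)$, so that $\xi_{t+1}=\calA\hat\xi_t$.
The history $\calF_t$ contains the initial state, all earlier samples, and any private randomness of the controller.

\begin{definition}
\label{def:sampler}
A \emph{cost-weighted sampler} with $K$ samples and $b$ bits has, for each $t$, a list of $2^b$ positive semidefinite matrices that is fixed in advance and may depend on the LQ problem.
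At time $t$ it proceeds as follows.
\begin{enumerate}
\item Using $\calF_t$, it chooses an entry $\Sigma$ of the list, a scale $\sigma\ge0$, and a measurable quantizer from $\R$ to a set of $2^b$ labels.
\item It draws $U^{(1)},\dots,U^{(K)}$ independently from $\calN(\mu_t,\sigma^2\Sigma)$.
\item Using $\calF_t$ and the labels of the costs $J(x_t,U^{(k)})$, it chooses weights $w_k\ge0$ with $\sum_kw_k=1$ and sets $\hat\mu_t=\sum_kw_kU^{(k)}$.
\end{enumerate}
\end{definition}

MPPI uses $w_k\propto\exp(-J(x_t,U^{(k)})/\lambda)$ with a temperature $\lambda$.
With costs stored as $b$-bit numbers, it belongs to this class under any rule that adapts $\lambda$ from the history and these costs.
So do elite averaging and selection of the best sample.
The class does not include negative weights, correlated samples, or a covariance refitted without restriction to past samples.

\paragraph{Stability and overshoot.}

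\begin{definition}
The loop is \emph{mean-square exponentially stable} if $\E\|\hat\xi_t\|^2\le c'\beta^t\|\xi_0\|^2$ for some $c'$ and $\beta<1$ and all $\xi_0$ and $t$.
It has \emph{overshoot at most $c$}, where $c\ge3$, if, starting from $\mu_0=0$,
\begin{equation}
\E\,J(x_t,\hat\mu_t)\le c\,J(x_0,0)\qquad\text{for all $x_0$ and $t\ge0$.}
\label{eq:overshoot}
\end{equation}
\end{definition}

Every mean-square exponentially stable loop has a finite overshoot.

\section{A Data-Rate Theorem for Cost-Weighted Sampling}
\label{sec:lower}

The following theorem bounds the number of unstable poles that $K$ samples can hold.

\begin{theorem}
\label{thm:lower}
Let Assumptions~\ref{as:data} and~\ref{as:gap} hold, let $T\ge1$, and put $L:=\log(3Kd\log c)$.
\begin{enumerate}
\item[(a)] If a cost-weighted sampler with $K$ samples and $b$ bits has overshoot at most $c$, then
\[
n_u\le C\big(L\min\{L,\log c\}+b\big).
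\]
\item[(b)] If, in addition, it always puts all the weight on one sample, then $n_u\le C(L+b)$.
\item[(c)] Suppose that, as in SS-MPPI, each sample is minimized exactly along a fixed subspace of dimension $d_h$ before it is weighted. If the overshoot is at most $c$, then $n_u\le C\big((d_h+L)\log c+b\big)$.
\end{enumerate}
\end{theorem}

\begin{proof}[Sketch]
Order the sampling directions by their variance in the metric of the cost.
The first $r=O(L)$ directions add a smooth random term to every cost.
This term masks the remaining directions, where the conditional mean of a sample given its cost is a small gain times the gap.
The gain is close to a polynomial of degree $O(L)$ in the variances, so $O(L)$ numbers describe it.
By the entropy power inequality, the fluctuation around the mean is within $O(L+b)$ nats of state-independent Gaussian noise.
An update thus consists of a small feedback, noise, and a message of $O(L)$ numbers.
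Each number needs either $O(L)$ nats, to reach the sampling noise, or $O(\log c)$ nats, to become negligible.
A small feedback cannot stop the expansion of the unstable modes, so the messages must reveal the initial state at a rate of order $n_u$.
The complete proof is in Appendices~\ref{app:cone}--\ref{app:lower}.
\end{proof}

The proof uses~\eqref{eq:overshoot} only for $t\le C\log c$, and only on average over a Gaussian initial state of one fixed size.
The theorem therefore also limits the short-term behavior of MPPI with a constant covariance.
The precision $b$ enters additively, so it cannot replace samples until it is comparable to $n_u$.

For bounded $c$ and $b\le n_u/C$, part (a) gives $Kd\ge e^{n_u/C}$.
In this sense the conflict identified by \citet{IHW26} survives every tuning allowed by Definition~\ref{def:sampler}.
Part (c) gives $d_h+\log(3Kd)\ge n_u/C$ in the same regime.
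Each computed coordinate thus lowers this bound on $K$ by only a constant factor.

\section{Periodic Low-Rank MPPI}
\label{sec:upper}

When the overshoot may be large, Theorem~\ref{thm:lower} leaves room for stabilization with far fewer than $e^{n_u/C}$ samples.
This section shows that MPPI can use that room.

\subsection{Infinitely many samples}

For a matrix $\Sh\succeq0$, take the covariance
\begin{equation}
\tfrac{\lambda}{2}\,M^{-1/2}\Sh M^{-1/2}.
\label{eq:cov}
\end{equation}
Completing the square shows that MPPI with $K=\infty$ then replaces the gap $g$ by $(I+\Sh)^{-1}g$, as in \citet{IHW26}.
One time step is the map $\calA(\Sh):=\calA\,\mathrm{diag}(I,(I+\Sh)^{-1})$.
If $\Sh$ has rank $r$ and bounded norm, the importance weights degenerate by a factor of only $e^{O(r)}$.
Such gains suffice for stabilization.

\begin{proposition}
\label{prop:schedule}
Under Assumptions~\ref{as:data} and~\ref{as:ctrl}, there is a horizon $T_0$, depending only on $H$, with the following property.
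For $T=T_0$ and every $r\in\{1,\dots,n\}$, there are $t_p\le Cn/r$ and matrices $\Sh_0,\dots,\Sh_{t_p-1}\succeq0$ of rank at most $r$ and norm at most $C$ such that
\[
\|\calA(\Sh_{t_p-1})\cdots\calA(\Sh_0)\|\le1/4.
\]
\end{proposition}

\begin{proof}[Sketch]
A bounded gain cannot annihilate a gap, but it can turn the gap toward a plan that ends at the origin.
A first update adds to the plan a detour that is proportional to $r$ coordinates of the state and has no effect on the terminal state.
The warm start preserves the detour.
A second update shortens the detour and spends the saving on steering these $r$ directions exactly to zero.
The rank of the transition matrix drops by $r$, which can happen at most $n/r$ times.
When fewer than $r$ directions have an appreciable gap, a single update contracts what remains (Appendix~\ref{app:schedule}).
\end{proof}

The construction needs the warm start.
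For $T=1$, the closed-loop matrix has determinant of modulus at least $|\det A|/\det(I+\Sh)$, because $B^\top PB\preceq M$.
Bounded gains of rank $r$ then fail whenever $\log|\det A|>Cr$.

\subsection{Finitely many samples}

For $T\ge T_0$, \emph{periodic low-rank MPPI} acts as follows at time $t$.
\begin{enumerate}
\item Roll out $\mu_t$, and let the temperature $\lambda_t$ be the cost of its last $T_0$ stages plus its terminal cost.
\item Perturb only the last $T_0$ inputs, using the covariance~\eqref{eq:cov} for the horizon $T_0$ with $\lambda=\lambda_t$ and $\Sh=\Sh_{t\bmod t_p}$.
\item Average $K$ samples with weights proportional to $\exp(-\tilde J/\lambda_t)$, where $\tilde J$ is the cost without the first $T-T_0$ stages.
\end{enumerate}
The omitted stages are common to all samples, so these are the usual MPPI weights.
If the covariance is zero, the plan is left unchanged.

\begin{theorem}
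\label{thm:upper}
Let Assumptions~\ref{as:data} and~\ref{as:ctrl} hold, and let $T\ge T_0$ and $r\in\{1,\dots,n\}$.
If $K\ge e^{C(r+n/r)}$, periodic low-rank MPPI is mean-square exponentially stable with overshoot at most $e^{Cn/r}$.
The same holds if the unnormalized weights are rounded up to multiples of $2^{-b}$ with $b\ge C(r+n/r)$, in which case the controller is a cost-weighted sampler.
\end{theorem}

\begin{proof}[Sketch]
The choice of $\lambda_t$ keeps the mean weight above $e^{-Cr}$ at every state.
The sampling error is then at most $e^{Cr}K^{-1/2}$ times the size of the state, and one period amplifies it by at most $e^{Cn/r}$ (Appendix~\ref{app:upper}).
\end{proof}

The two terms in the exponent are different costs.
The term $r$ pays for weight degeneracy, and the term $n/r$ pays for the amplification of sampling noise.
The ESS detects only the first.
Its normalized limit $(\E w)^2/\E w^2$ is at least $e^{-Cr}$ here, so for $r=1$ it stays above a constant for arbitrarily large plants.
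Balancing the two costs gives the main result.

\begin{corollary}
\label{cor:law}
Let Assumptions~\ref{as:data}--\ref{as:ctrl} hold with $n_u\ge n/H$, and let $T\ge T_0$.
There are $C_1$ and $C_2$, depending only on $H$, with the following property.
Let $K^\star(c)$ be the least number of samples of a mean-square exponentially stable cost-weighted sampler with $\lfloor n/C_1\rfloor$ bits and overshoot at most $c$.
If $n\ge C_2$, $c\ge C_2$, and $3d\log c\le e^{\sqrt n/C_2}$, then
\[
\frac1{C_2}\Big(\sqrt n+\frac n{\log c}\Big)\le\log K^\star(c)\le C_2\Big(\sqrt n+\frac n{\log c}\Big).
\]
\end{corollary}

\begin{proof}
Choose $C_1$ so that the term $Cb$ in Theorem~\ref{thm:lower}(a) is at most $n_u/2$.
Then $L^2\ge n/C$ and $L\log c\ge n/C$.
For large $C_2$, we have $\log K=L-\log(3d\log c)\ge L/2$, which gives the lower bound.
For the upper bound, apply Theorem~\ref{thm:upper} with $r=\lceil\max\{\sqrt n,Cn/\log c\}\rceil$.
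For large $C_2$, this $r$ satisfies $r\le n$ and $C(r+n/r)\le\lfloor n/C_1\rfloor$.
\end{proof}

Under the same hypotheses, Theorem~\ref{thm:lower}(b) shows that selecting one sample requires $\log K\ge n/C$ for every admissible $c$.

\section{Conclusion}
\label{sec:conclusion}

For well-conditioned, uniformly controllable LQ problems with a spectral gap and a fixed fraction of unstable poles, cost-weighted sampling needs $\exp\Theta(\sqrt n+n/\log c)$ samples in the range of Corollary~\ref{cor:law}.
The exponential weights of MPPI attain this order, so no other nonnegative weighting improves it.
The constants are not optimized, and the result is a scaling law rather than a numerical prescription.
The upper bound uses a model to design a singular, time-varying covariance.
We do not know when a constant covariance attains the same order.
Several updates per step, negative weights, and warm starts that contain state feedback lie outside the lower bound, and are therefore natural places to look for methods that scale to many unstable modes.

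\appendix
\section{Proofs}

\subsection{Small gains preserve expansion}
\label{app:cone}

Let $\calU$ consist of the pairs $(x,U)$ with $U=0$ and $x$ in the invariant subspace of $A$ for the poles of modulus greater than $\sqrt a$.
It has dimension $n_u$, and $\calA$ acts on it as $A$ does.

\begin{lemma}
\label{lem:cone}
Under Assumptions~\ref{as:data} and~\ref{as:gap}, there is $\varepsilon\in(0,1)$, depending only on $H$, with the following property.
If $\Phi$ is a product of $t$ matrices $\calA\,\mathrm{diag}(I,I-\Lambda_s)$ with $\|\Lambda_s\|\le\varepsilon$, then $\|\Phi\xi\|^2\ge a^t\|\xi\|^2/C$ for all $\xi\in\calU$.
\end{lemma}

\begin{proof}
Let $S(\xi)$ be the sum of the stage costs of the plan and $x_T$ its terminal state.
Put $\calY(\xi):=x_T^\top Yx_T-S(\xi)/(2H)$, so that $|\calY(\xi)|\le H^2\|\xi\|^2$.
The terminal state of $\calA\xi$ is $Ax_T$, and $S(\calA\xi)\le S(\xi)+x_T^\top Qx_T$.
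Hence
\begin{equation}
\calY(\calA\xi)-a\calY(\xi)\ge\frac{\|x_T\|^2}{2}+\frac{a-1}{2H}S(\xi)\ge\frac{\|\xi\|^2}{2H^2}.
\label{eq:cone}
\end{equation}
Inserting the factor $\mathrm{diag}(I,I-\Lambda_s)$ changes $\calY(\calA\xi)$ by at most $3\varepsilon H^2\alpha^2\|\xi\|^2$.
With $\varepsilon:=1/(6H^4\alpha^2)$, we obtain $\calY(\Phi\xi)\ge a^t\calY(\xi)$.

On $\calU$, the map $\calA$ is invertible and $a^k\calY(\calA^{-k}\xi)\to0$.
Iterating~\eqref{eq:cone} backward gives $\calY(\xi)\ge\|\calA^{-1}\xi\|^2/(2H^2)\ge\|\xi\|^2/C$ for $\xi\in\calU$.
Finally, $\|\Phi\xi\|^2\ge\calY(\Phi\xi)/H^2$.
\end{proof}

\subsection{The mean of a sample given its cost}
\label{app:mean}

Fix $\varepsilon$ from Lemma~\ref{lem:cone} and put $p:=\lceil40L\rceil$.
Note that $L\ge1$ and $Kd\le e^L$.

\begin{lemma}
\label{lem:mean}
There is an integer $r\le CL$ with the following property.
Let $r<d_0\le d$, let $\varsigma_i\ge1$ for $i\le r$ and $0<\varsigma_i\le1$ for $r<i\le d_0$, and let $e\in\R^{d_0}$.
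For $\nu\sim\calN(0,I_{d_0})$, put
\[
X:=\frac12\sum_i\varsigma_i(e_i+\nu_i)^2,\qquad V^2:=\sum_{i>r}\varsigma_i^2e_i^2.
\]
Then there is a measurable map $\phi:\R\to\R^p$ with $\|\phi(\cdot)\|_1\le\min\{\varepsilon,pe^p/V\}$ everywhere and
\begin{equation}
\E\sum_{i>r}\Big(\E[\nu_i\mid X]+e_i\sum_{l=1}^p\phi_l(X)\varsigma_i^l\Big)^2\le\frac1K.
\label{eq:meanerr}
\end{equation}
\end{lemma}

\begin{proof}
Gaussian integration gives, for $z\ge0$,
\begin{align}
\E e^{-zX}&=\prod_i(1+\varsigma_iz)^{-1/2}\exp\Big(-\frac{e_i^2}2\,\frac{\varsigma_iz}{1+\varsigma_iz}\Big),\label{eq:laplace}\\
\E[\nu_ie^{-zX}]&=-e_i\,\frac{\varsigma_iz}{1+\varsigma_iz}\,\E e^{-zX}.\label{eq:bock}
\end{align}
If $V=0$, then $\E[\nu_i\mid X]=0$ for $i>r$ and we take $\phi=0$.
Assume $V>0$.

\emph{Step 1: a gamma component.}
Each exponential factor in~\eqref{eq:laplace} is the Laplace transform of a compound Poisson law.
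For $\varsigma\ge1$, so is
\[
\Big(\frac{1+z}{1+\varsigma z}\Big)^{1/2}=\exp\Big(-\frac12\int_0^\infty(1-e^{-zu})\,\frac{e^{-u/\varsigma}-e^{-u}}u\,du\Big).
\]
The coordinates $i\le r$ therefore contribute $(1+z)^{-r/2}$ times the transform of a probability law.
Let $X_w$ be the part of $X$ with $i>r$, and put $k:=r/2-1$.
Then $X$ has the law of a sum of four independent nonnegative variables: $X_w$, a standard exponential variable $\mathcal E$, a gamma variable of shape $k$ and scale one, and a remainder.
Let $f$ be the density of $X$, and $f_w$ that of $X_w+\mathcal E$.

\emph{Step 2: $\|f_w'\|_1\le2/V$.}
Here $f_w'$ is the distributional derivative.
Apply~\eqref{eq:bock} to $X_w$ and multiply by $(1+\varsigma_iz)/(1+z)=\varsigma_i+(1-\varsigma_i)/(1+z)$.
By uniqueness of Laplace transforms, every measurable $\psi$ with $|\psi|\le1$ satisfies
\[
-\varsigma_ie_i\int\psi\,f_w'=\varsigma_i\E[\nu_i\psi(X_w)]+(1-\varsigma_i)\E[\nu_i\psi(X_w+\mathcal E)],\qquad i>r.
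\]
The $\nu_i$ are orthonormal.
By Bessel's inequality, the right-hand side has Euclidean norm at most $2$ as a vector in $i$.
This proves the claim.

\emph{Step 3: higher derivatives.}
A gamma variable $G$ of shape $\beta$ has the score $(\beta-1-G)/G$.
For $1\le q\le\beta/4$, Bernstein's inequality bounds the $L^{2q}$ norm of $\beta-1-G$ by an absolute multiple of $\sqrt{q\beta}$.
Also $\E G^{-2q}=\Gamma(\beta-2q)/\Gamma(\beta)\le(4/\beta)^{2q}$.
By H\"older's inequality, the score has $L^q$ norm at most $C_0\sqrt{q/\beta}$ with $C_0$ absolute.
Choose $r\le CL$ so that $k\ge4p$ and $\omega:=C_0\sqrt{p/k}\le\varepsilon/(2e)$.
Then $f$ is of class $C^{p+1}$ on $\R$.

For $1\le l\le p$, split the gamma variable of shape $k$ into $l$ independent parts of shape $k/l$, and put one derivative on each.
Then $(f^{(l)}/f)(X)$ is a conditional expectation of a product of $l$ independent scores.
Taking $q=p/l$ gives the first bound below.
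Putting one more derivative on $f_w$ gives the second, which also holds for $l=0$:
\begin{equation}
\big\|(f^{(l)}/f)(X)\big\|_{L^{p/l}}\le\omega^l,\qquad\|f^{(l+1)}\|_1\le2\omega^l/V.
\label{eq:derivs}
\end{equation}

\emph{Step 4: expansion.}
Insert
\[
\frac{\varsigma z}{1+\varsigma z}=-\sum_{l=1}^p(-\varsigma z)^l-\frac{(-\varsigma z)^{p+1}}{1+\varsigma z}
\]
into~\eqref{eq:bock} and invert the transform.
For $i>r$, this gives
\[
\E[\nu_i\mid X=j]=-e_i\sum_{l=1}^p(-1)^{l-1}\frac{f^{(l)}(j)}{f(j)}\varsigma_i^l+R_i(j).
\]
The factor $(1+\varsigma_iz)^{-1}$ corresponds to convolution with $\varsigma_i^{-1}e^{-u/\varsigma_i}\le\varsigma_i^{-1}e^{-u}$, so
\[
|R_i(j)|\le\frac{\varsigma_i|e_i|}{f(j)}\int_0^\infty e^{-u}|f^{(p+1)}(j-u)|\,du.
\]
By~\eqref{eq:derivs}, $\E\|R(X)\|\le V\|f^{(p+1)}\|_1\le2e^{-p}$.

Call $j$ good if $\|R(j)\|\le e^{-p/2}$ and $|f^{(l)}(j)/f(j)|\le\min\{(\varepsilon/2)^l,e^p/V\}$ for all $1\le l\le p$.
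By Markov's inequality and~\eqref{eq:derivs}, $X$ fails to be good with probability at most $3pe^{-p}+2e^{-p/2}\le3e^{-p/2}$.
Set $\phi_l:=(-1)^{l-1}f^{(l)}/f$ at good points and $\phi:=0$ elsewhere.
The bound on $\|\phi\|_1$ holds.
Since $\E\|\nu\|^4\le(d+1)^2$, the left-hand side of~\eqref{eq:meanerr} is at most $e^{-p}+(d+1)\sqrt3\,e^{-p/4}\le e^{-L}\le1/K$.
\end{proof}

\subsection{The fluctuation of the average}
\label{app:noise}

Fix a time $t$ and omit its index.
Let $s_1\ge\dots\ge s_{d_0}>0$ be the nonzero eigenvalues of $M^{1/2}\Sigma M^{1/2}$, with orthonormal eigenvectors $v_i$ fixed for each entry of the list.
By rescaling the entries, assume $s_1=1$ whenever $\Sigma\ne0$.
The $k$th sample has the gap $g+\sigma\sum_i\sqrt{s_i}\,\nu_i^{(k)}v_i$ with independent $\nu^{(k)}\sim\calN(0,I_{d_0})$.
The update changes the gap by
\[
\Delta=\sigma\sum_i\sqrt{s_i}\,\bar\nu_iv_i,\qquad\bar\nu:=\sum_kw_k\nu^{(k)}.
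\]
Let $\calG$ be generated by $\calF_t$ and the $K$ labels.
The weights are $\calG$-measurable.
Let $\pi_k$ be the probability, given $\calF_t$, of the label that sample $k$ received, and put
\[
\ell:=\max_k\log(1/\pi_k),\qquad\eta:=\big(\bar\nu-\E[\bar\nu\mid\calG]\big)/\|w\|.
\]

\begin{lemma}
\label{lem:noise}
Given $\calG$, the law of $\eta$ has relative entropy at most $\ell$ with respect to $\calN(0,I)$.
Moreover, $\E\ell\le\log(K2^b)$.
\end{lemma}

\begin{proof}
Given $\calG$, the $\nu^{(k)}$ are independent.
The law $q_k$ of $\nu^{(k)}$ is a standard Gaussian conditioned on a set of probability $\pi_k$, so $\KL(q_k\|\calN(0,I))=\log(1/\pi_k)$.
The entropy power inequality in Lieb's form states that $h(\sum_k\theta_kX_k)\ge\sum_k\theta_k^2h(X_k)$ for independent random vectors with finite entropies and second moments, whenever $\sum_k\theta_k^2=1$ \citep{Lieb78,DCT91}.
Take $\theta_k=w_k/\|w\|$.
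By independence, $\E[\|\eta\|^2\mid\calG]\le\sum_k\theta_k^2\E_{q_k}\|\nu\|^2$.
Since
\[
\KL(q\|\calN(0,I))=-h(q)+\tfrac12\E_q\|\nu\|^2+\tfrac{d_0}2\log2\pi,
\]
the relative entropy of $\eta$ is at most $\sum_k\theta_k^2\log(1/\pi_k)\le\ell$.
Finally, $\E e^\ell\le\sum_k\E[1/\pi_k]\le K2^b$, and Jensen's inequality applies.
\end{proof}

\subsection{Encoding an update}
\label{app:code}

\begin{lemma}
\label{lem:code}
Let $\xi_0$ be random, let $c^{-C}\le\delta\le1$, and suppose that $\E\|g_t\|^2+\E\|\Delta_t\|^2\le Cc$ for $t<t_0$.
Then there are $\calF_{t+1}$-measurable messages $\chi_t$, $t<t_0$, such that
\[
\Delta_t=-\Lambda_tg_t+y_t+\rho_t,\qquad\|\Lambda_t\|\le\varepsilon,\qquad\E\|\rho_t\|^2\le C\delta^2,
\]
where $\Lambda_t$ and $y_t$ are functions of $\chi_t$, and
\[
\MI(\xi_0;\chi_t\mid\chi_0,\dots,\chi_{t-1})\le C\big(L\min\{L,\log c\}+b\big).
\]
\end{lemma}

\begin{proof}
A message will consist of discrete $\calG$-measurable data $\vartheta$, a real vector $Z$, and possibly further discrete data $\vartheta'$.
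The variables $\xi_0$, $\chi_0,\dots,\chi_{t-1}$, and $\vartheta$ are all $\calG$-measurable.
By the chain rule and the convexity of relative entropy, any reference law $q_\vartheta$ determined by $\vartheta$ satisfies
\begin{equation}
\MI(\xi_0;\chi_t\mid\chi_0,\dots,\chi_{t-1})\le\Ent(\vartheta)+\E\,\KL\big(\mathrm{law}(Z\mid\calG)\,\|\,q_\vartheta\big)+\Ent(\vartheta').
\label{eq:chain}
\end{equation}
Comparison with a product of two-sided geometric laws shows that a random $N\in\mathbb Z^k$ satisfies
\begin{equation}
\Ent(N)\le Ck\log\big(2+\E\|N\|_1/k\big).
\label{eq:integer}
\end{equation}
Integers that are not needed in a given case are set to zero, and all rounding to a grid is toward zero.

\emph{Active coordinates.}
Call $i$ active if $\sigma^2s_i>\delta^2/(Kd)$.
The active indices form a segment $\{1,\dots,d'\}$.
Since $\E[\|\bar\nu\|^2\mid\calF_t]\le Kd$, the other coordinates contribute at most $\delta^2$ to $\E\|\Delta\|^2$, and we put them into $\rho$.
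The data $\vartheta$ contain $d'$ and the index of the list entry, at a cost of $C(L+b)$.
If $d'=0$, nothing more is sent.
Otherwise, call an active index \emph{strong} if $i\le r$ and \emph{weak} if $i>r$, with $r$ from Lemma~\ref{lem:mean}.

\emph{Noise level.}
Put $\tau:=\sigma\|w\|$, $N_1:=\lceil d\log\tau\rceil$, and $\hat\tau:=e^{N_1/d}$, so that $e^{-1/d}\le\tau/\hat\tau\le1$.
Since $d'\ge1$ and $\|w\|^2\ge1/K$, we have $\tau\ge\delta/(K\sqrt d)$.
A real variable of variance $v$ has relative entropy at least $(v-1-\log v)/2$ with respect to $\calN(0,1)$.
Lemma~\ref{lem:noise} therefore gives
\[
\E[\|\Delta\|^2\mid\calG]\ge\tau^2\operatorname{Var}(\eta_1\mid\calG)\ge\tau^2e^{-1-2\ell}.
\]
Thus $\E|N_1|\le Cd(L+\log c+b)$.
By~\eqref{eq:integer}, adding $N_1$ to $\vartheta$ costs $C(L+b)$.

\emph{Weak gain.}
Suppose that $d'>r$.
Put $e_i:=v_i^\top g/(\sigma\sqrt{s_i})$ and $\varsigma_i:=s_i/s_r$.
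Given $\calF_t$, the cost of sample $k$ is an increasing affine function of the variable $X^{(k)}$ of Lemma~\ref{lem:mean}.
Define
\[
\bar\phi:=\sum_kw_k\E[\phi(X^{(k)})\mid\calG],\qquad\kappa_i:=\sum_{l=1}^p\bar\phi_l\varsigma_i^l\quad(i>r).
\]
The weights are nonnegative and sum to one, so $\|\bar\phi\|_1\le\min\{\varepsilon,pe^p/V\}$.
The tower property, the Cauchy--Schwarz inequality over $k$, and~\eqref{eq:meanerr} give the first bound below.
The second follows in the same way from $\E\|\nu^{(k)}\|^2\le d$ and does not need $d'>r$:
\begin{equation}
\E\sum_{i\text{ weak}}\frac{(\E[\bar\nu_i\mid\calG]+\kappa_ie_i)^2}{\|w\|^2}\le1,\qquad
\E\,\frac{\|\E[\bar\nu\mid\calG]\|^2}{\|w\|^2}\le Kd.
\label{eq:shifts}
\end{equation}

We now give two encodings.
Each sends a rounded vector $\hat\phi$, which defines $\hat\kappa_i$ as above and $\Lambda:=\sum_{i\text{ weak}}\hat\kappa_iv_iv_i^\top$.
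Then $\|\Lambda\|\le\|\hat\phi\|_1\le\varepsilon$.
We set $\hat\kappa_i:=0$ for strong $i$.

\emph{First encoding, at cost $C(L^2+b)$.}
If $d'>r$, then $V^2\le\|g\|^2/(\sigma^2s_r)\le Kd\|g\|^2/\delta^2$.
Hence $N_2:=\lceil\log\max\{V,1\}\rceil$ has mean at most $C(L+\log c)$ and entropy at most $CL$.
Round $\bar\phi$ to the grid of spacing $e^{-N_2}/(pK)$.
The resulting $p$ integers are at most $e^{CL}$ in modulus, so adding them and $N_2$ to $\vartheta$ costs $CL^2$.
The rounding error satisfies
\begin{equation}
\sum_{i>r}(\kappa_i-\hat\kappa_i)^2e_i^2\le V^2\|\bar\phi-\hat\phi\|_1^2\le K^{-2}\le\|w\|^2.
\label{eq:rounding}
\end{equation}
For active $i$, put $Z_i:=\sigma(\bar\nu_i+\hat\kappa_ie_i)/\hat\tau$.
The active part of $\Delta$ equals $-\Lambda g+y$ exactly, where $y:=\hat\tau\sum_{i\le d'}\sqrt{s_i}Z_iv_i$.

Write $Z_i=(\tau/\hat\tau)(\eta_i+\zeta_i)$ with $\calG$-measurable $\zeta_i$.
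Let $q_\vartheta$ be the centered product Gaussian with variance $Kd$ in the strong coordinates and variance one in the weak coordinates.
The factor $\tau/\hat\tau$ lowers the differential entropy by at most one and does not increase second moments.
By Lemma~\ref{lem:noise},
\[
\KL\big(\mathrm{law}(Z\mid\calG)\,\|\,q_\vartheta\big)\le\ell+1+\frac r2\log(Kd)+\frac12\sum_{i\text{ weak}}\zeta_i^2+\frac1{2Kd}\sum_{i\text{ strong}}\zeta_i^2.
\]
By~\eqref{eq:shifts} and~\eqref{eq:rounding}, the last two terms have bounded expectation.
Hence~\eqref{eq:chain} is at most $C(L^2+b)$.

\emph{Second encoding, at cost $C(L\log c+b)$.}
Round $\bar\phi$ to the grid of spacing $\delta/(p\sqrt c)$.
Since $\|\bar\phi\|_1\le1$, the cost is at most $Cp\log c$ by~\eqref{eq:integer}.
Put $Z_i:=\sigma(\bar\nu_i+\kappa_ie_i)/\hat\tau$ for weak $i$ only, using the unrounded $\kappa_i$.
With a standard Gaussian reference, the computation above bounds the middle term of~\eqref{eq:chain} by $\E\ell+2$.
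Let $\vartheta'$ consist of the strong components $v_i^\top\Delta$, rounded to the grid of spacing $\delta/\sqrt r$.
By~\eqref{eq:integer}, $\Ent(\vartheta')\le Cr\log c$.

Let $y$ be the rounded strong part of $\Delta$ plus $\hat\tau\sum_{i\text{ weak}}\sqrt{s_i}Z_iv_i$.
The two rounding errors have norms at most $\delta\|g\|/\sqrt c$ and $\delta$, and we put them into $\rho$.
Hence~\eqref{eq:chain} is at most $C(L\log c+b)$.
The better of the two encodings proves the lemma.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}
\label{app:lower}

(a) Assume $n_u\ge1$.
Draw $\xi_0$ from the centered Gaussian law on $\calU$ with covariance $I/n_u$, so that $\E\|\xi_0\|^2=1$.
By~\eqref{eq:overshoot}, $\E\|\hat\xi_t\|^2\le c$ and $\E\|\xi_t\|^2\le\alpha^2c$.
The moment hypothesis of Lemma~\ref{lem:code} follows.
Apply that lemma with $t_0:=\lceil C'\log c\rceil$ and $\delta:=(2\alpha)^{-t_0}$, where $C'$ is chosen below.
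Unrolling the recursion gives
\[
\xi_{t_0}=\Phi\xi_0+\bar y+\bar\rho.
\]
Here $\Phi$ is a product as in Lemma~\ref{lem:cone}, and both $\Phi$ and $\bar y$ are functions of the messages.
Each factor of $\Phi$ has norm at most $2\alpha$, so $\E\|\bar\rho\|^2\le C$, with $C$ independent of $C'$.

Let $\Phi^\dagger$ be the pseudoinverse of the restriction of $\Phi$ to $\calU$.
The estimate $\tilde\xi_0:=-\Phi^\dagger\bar y$ depends only on the messages, and $\xi_0-\tilde\xi_0=\Phi^\dagger(\xi_{t_0}-\bar\rho)$.
By Lemma~\ref{lem:cone},
\[
\E\|\xi_0-\tilde\xi_0\|^2\le Ca^{-t_0}c\le1/c
\]
if $C'$ is large enough in terms of $H$.
A Gaussian law maximizes entropy for a given second moment, so
\[
\frac{n_u}2\log c\le h(\xi_0)-h(\xi_0-\tilde\xi_0)\le\MI(\xi_0;\chi_0,\dots,\chi_{t_0-1})\le Ct_0\big(L\min\{L,\log c\}+b\big).
\]
Dividing by $\log c$ proves (a).

(b) Now $\tau=\sigma$, and given $\calG$, the vector $\bar\nu$ is one of the samples.
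Its law has relative entropy at most $\ell$ with respect to $\calN(0,I)$, without centering.
In Lemma~\ref{lem:code}, take $\Lambda=0$ and $Z_i=\sigma\bar\nu_i/\hat\tau$ for all active $i$, with a standard Gaussian reference.
Only the list index, $d'$, and $N_1$ are sent besides $Z$.
A message then costs $C(L+b)$, and the rest of the proof is unchanged.

(c) Let $\Pi$ be the orthogonal projection onto the image of the computed subspace under $M^{1/2}$.
By~\eqref{eq:gap}, exact minimization multiplies the gap of every sample by $I-\Pi$.
The update is therefore $-\Pi g$, followed by a cost-weighted update around $(I-\Pi)g$ whose directions $v_i$ lie in $\ker\Pi$.
Use the second encoding for the latter, noting that $\Lambda(I-\Pi)=\Lambda$.
Add to the message the $d_h$ coordinates of $\Pi g$, rounded to the grid of spacing $\delta/\sqrt{d_h}$.
By~\eqref{eq:integer}, they cost at most $Cd_h\log c$, and the proof of (a) applies. \qed

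\subsection{Proof of Proposition~\ref{prop:schedule}}
\label{app:schedule}

In this proof, states are measured in the norm $\|x\|_P:=\|P^{1/2}x\|$, and operator norms are taken accordingly.
The Riccati equation gives $\Acl^\top P\Acl\preceq P-Q$, so $\|\Acl\|\le\beta:=(1-H^{-2})^{1/2}$.

\paragraph{Terminal state.}
A plan with initial state $x$ and gap $g$ ends at $\Acl^Tx+Wg$ for a linear map $W$, where the superscript $T$ is a power.
Taking $x=0$ in~\eqref{eq:gap} shows that $\|W\|\le1$.
By Assumption~\ref{as:ctrl}, the last $H$ inputs can move the terminal state from $0$ to any $x'$ at a cost of at most $C\|x'\|_P^2$.
Hence there is a linear map $D$ with
\begin{equation}
\Acl^T+WD=0,\qquad\|D\|\le C\beta^T,
\label{eq:deadbeat}
\end{equation}
where $C$ does not depend on $T\ge H$.

\paragraph{Detours.}
A \emph{detour} is a pair $(x,U)$ with $x=0$, first input zero, and terminal state zero.
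We identify it with its gap.
Assumption~\ref{as:ctrl} implies $mH\ge n$.
For $T\ge3H+1$, the detours thus form a space of dimension at least $m(T-1)-n\ge2r$.
If $\xi'$ is a detour, then $\calA\xi'$ has initial and terminal state zero, and
\begin{equation}
\langle\calA\xi',\calA\xi\rangle=\langle\xi',\xi\rangle\qquad\text{for every }\xi.
\label{eq:detour}
\end{equation}
Indeed, the inner product is the bilinear form of $J$, and every term that the shift removes or adds vanishes for $\xi'$.

\paragraph{Rounds.}
The schedule starts with $T$ steps at $\Sh=0$, after which the plan is zero.
It continues in rounds that begin and end with a zero plan, so each round is a linear map of $x$.
At the start of a round, the gap is $Gx$ with $G:=M^{1/2}F$.
Let $\Psi$ be the product of the rounds so far, initially $I$.
Consider the singular values of $G$ restricted to $\operatorname{im}\Psi$.

\emph{Contracting round.}
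Suppose that fewer than $r$ of them exceed $1/8$.
Let $\Pi$ project onto the corresponding left singular vectors.
Use $\Sh=8\|G\|\Pi$ for one step and $\Sh=0$ for the next $T-1$ steps.
For $x\in\operatorname{im}\Psi$, the updated gap has norm at most $\|x\|_P/8$.
The round ends at the terminal state of this plan, whose norm is at most $(\beta^T+1/8)\|x\|_P$.
For large $T$, the round thus halves $\|\Psi\|$.

\emph{Cancelling round.}
Otherwise, there is $X_0\in\R^{n\times r}$ with columns in $\operatorname{im}\Psi$ such that $\|X_0\|\le8$ and $E_0:=GX_0$ has orthonormal columns.
Choose $N\in\R^{d\times r}$ with orthonormal columns that are detours and satisfy $N^\top E_0=0$.
The first step uses the orthogonal projection
\[
\Sh':=\tfrac12(E_0+N)(E_0+N)^\top.
\]
Then $(I+\Sh')^{-1}=I-\Sh'/2$, and $N^\top(I+\Sh')^{-1}E_0=-I/4$.

After this step, the $r$ columns have states $X_1$ and gaps $E_1$, both of norm at most $9\alpha$.
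Let $N_1$ collect the gaps of the shifted detours.
By~\eqref{eq:detour},
\[
N_1^\top N_1=I,\qquad N_1^\top E_1=-I/4,\qquad WN_1=0.
\]
Define the target gaps
\[
E_2:=DX_1+N_1\big(4E_1^\top DX_1-I/16\big).
\]
Then $E_1^\top E_2=I/64$.
By~\eqref{eq:deadbeat}, $\Acl^TX_1+WE_2=0$, and $\|E_2\|\le1/16+C\beta^T\le1/12$ for large $T$.
Hence
\[
\Theta:=(E_1-E_2)^\top E_2=I/64-E_2^\top E_2
\]
is symmetric with $\Theta\succeq I/128$.
The second step uses
\[
\Sh'':=(E_1-E_2)\Theta^{-1}(E_1-E_2)^\top,
\]
which is positive semidefinite, of rank at most $r$, and of norm at most $C$.
Since $(I+\Sh'')E_2=E_1$, this update turns the gaps $E_1$ into $E_2$.
The corresponding plans end at the origin, and $T-1$ further steps at $\Sh=0$ complete their execution.
The round annihilates the $r$-dimensional subspace $\operatorname{im}X_0$ of $\operatorname{im}\Psi$, so the rank of $\Psi$ drops by at least $r$.

\paragraph{Counting.}
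Fix $T=T_0$ large enough for the requirements above, all of which depend only on $H$.
Then $\|G\|\le C$, and every round has norm at most a constant $C_3\ge1$.
There are at most $n/r$ cancelling rounds.
After $k$ rounds, $\|\Psi\|\le(2C_3)^{n/r}2^{-k}$.
The initial $T_0$ steps and the passage between $\|x\|_P$ and $\|\xi\|$ contribute a constant factor.
Taking $k=\lceil Cn/r\rceil$ proves the proposition. \qed

\subsection{Proof of Theorem~\ref{thm:upper}}
\label{app:upper}

\paragraph{One update.}
First let $T=T_0$, so that $\lambda=\|\xi_t\|^2$.
Condition on $\calF_t$, and assume that the covariance is nonzero, since otherwise there is no sampling error.
A sample has the gap $g+\sqrt{\lambda/2}\,\Sh^{1/2}\nu$, where $\nu$ is standard Gaussian on $\operatorname{im}\Sh$.
Its unnormalized weight $w=e^{-J/\lambda}$ is at most one, and $J/\lambda\le2+\|\Sh\|\|\nu\|^2$.
Jensen's inequality gives $\E w\ge z:=e^{-Cr}$.
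In particular, $(\E w)^2/\E w^2\ge z$.
The infinite-sample mean is
\[
\nu_\infty:=\frac{\E[w\nu]}{\E w}=-\sqrt{2/\lambda}\,(I+\Sh)^{-1}\Sh^{1/2}g,\qquad\|\nu_\infty\|\le1.
\]

Let $\hat w$ be the weight actually used, so that $w\le\hat w\le\min\{1,w+2^{-b}\}$.
Exact weights correspond to $b=\infty$.
The error of the weighted average is
\[
\bar\nu-\nu_\infty=\frac{K^{-1}\sum_k\hat w_k(\nu^{(k)}-\nu_\infty)}{K^{-1}\sum_k\hat w_k}.
\]
Since $\E[w(\nu-\nu_\infty)]=0$, the numerator has second moment at most $(r+1)(K^{-1}+4^{-b})$.
By Hoeffding's inequality, the denominator is at least $z/2$, except on an event of probability at most $e^{-Kz^2/2}$.
On that event we use $\|\bar\nu-\nu_\infty\|\le\max_k\|\nu^{(k)}-\nu_\infty\|$.
By the Cauchy--Schwarz inequality, the event contributes at most $Cr\sqrt K\,e^{-Kz^2/4}\le Cr/(Kz^3)$ to the second moment.
Therefore
\[
\E\big[\|\xi_{t+1}-\calA(\Sh)\xi_t\|^2\mid\calF_t\big]\le\gamma^2\|\xi_t\|^2,\qquad\gamma^2:=e^{Cr}\big(K^{-1}+4^{-b}\big),
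\]
and the same bound holds for the error in $\hat\xi_t$.

\paragraph{One period.}
If $\gamma\le1$, each step multiplies $(\E\|\xi_t\|^2)^{1/2}$ by at most $2\alpha$.
Proposition~\ref{prop:schedule} and Minkowski's inequality give
\[
\big(\E\|\xi_{t_p}\|^2\big)^{1/2}\le\big(\tfrac14+t_p\gamma(2\alpha)^{t_p}\big)\|\xi_0\|\le\tfrac12\|\xi_0\|
\]
whenever $\log K$ and $b$ are at least $C(r+n/r)$.
Applying this bound conditionally in each period proves mean-square exponential stability, together with
\begin{equation}
\sum_{t\ge0}\E\|\hat\xi_t\|^2\le e^{Cn/r}\|\xi_0\|^2.
\label{eq:sum}
\end{equation}

\paragraph{Longer horizons.}
For $T>T_0$, consider the predicted state at stage $T-T_0$ together with the last $T_0$ inputs.
This pair evolves exactly as the loop with horizon $T_0$, and its initial cost is at most $J(x_0,\mu_0)$.
Each of the first $T-T_0$ stage costs at time $t$ has one of two origins.
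It is either a stage cost of the initial plan, which is possible only for $t<T-T_0$, or the first stage cost of the short loop at one of the previous $T-T_0$ steps.
Each such term occurs at most once.
By~\eqref{eq:sum}, $\E J(x_t,\hat\mu_t)\le(1+e^{Cn/r})J(x_0,\mu_0)$ for all $t$, and this expectation decays exponentially with that of the short loop.

Finally, the rounded weight takes at most $2^b$ values and is an $\calF_t$-measurable function of the cost.
The shape of the covariance is fixed in advance.
The rounded controller thus satisfies Definition~\ref{def:sampler}. \qed

\end{document}
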